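\documentclass[letterpaper,10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{The price of long horizons in adaptive economic MPC for stable linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the worst-case cost of certainty-equivalent economic model predictive control (MPC) with least-mean-square adaptation depends on the prediction horizon $N$. We consider open-loop stable linear systems with convex, but not necessarily strictly convex, linear-quadratic costs and soft state constraints. The worst case is taken over parameters and disturbances. For quadratic slack penalties and a fixed adaptation gain, disturbances of size $\bar w\le1$ cause an average cost of order at most $\min\{N\bar w,\sqrt{\bar w}\}$, and the disturbance-free cost over $T$ steps is of order at most $\min\{N\sqrt T,T^{3/4}\}$. One uncertain plant with six states attains both orders. Hence, the known rates $\bar w$ and $\sqrt T$ cannot be made uniform in the horizon. With linear slack penalties and long horizons, the worst-case average cost does not even vanish as $\bar w\to0$.
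\end{abstract}

\section{Introduction}
Economic model predictive control (MPC) minimizes the predicted operating cost of a plant over a horizon of $N$ steps. A longer horizon lets the controller invest in savings that are small but lasting. However, if the model is adapted online, a predicted saving may disappear with the next parameter update, after the investment has been paid. A far-sighted controller can then keep paying for plans that it never completes. This paper determines the worst-case size of this loss.

\subsection*{Related work}
\emph{Economic} MPC with an exact model and a suitable terminal cost has an average performance guarantee that is the same for all horizons~\cite{amrit}. In production planning, frequent and costly revisions of rolling plans are known as nervousness~\cite{carlson}, and our example uses this mechanism. For problems with uniformly positive curvature, sensitivity bounds that do not depend on the horizon are available~\cite{gruene,shin}. Economic costs often lack such curvature.

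\emph{Adaptive} MPC with a projected least-mean-square (LMS) estimator is analyzed for positive definite costs in~\cite{lorenzen} and, for nonlinear systems, in~\cite{koehler}. Regret lower bounds in adaptive linear-quadratic control~\cite{simchowitz,vignola} quantify a lack of statistical information and do not concern a prediction horizon.

\emph{Adaptive economic MPC:} Degner et al.~\cite{degner} combine LMS with economic MPC for stable linear systems. For disturbances of size $\bar w$ and an adaptation gain $\mu$, they bound the cost accumulated in $T$ steps by
\begin{equation}\label{eq:known}
J_T\le C_V+2C_A\bar wT+C_A\|\hat\theta_0-\theta^*\|\sqrt{T/\mu},
\end{equation}
see~\cite[Thm.~5]{degner}. The extension to nonlinear systems~\cite[Thm.~1]{degnerNL} has the same form for a fixed horizon and constant parameters. The constant $C_A$ in~\eqref{eq:known} grows linearly with $N$, so the guarantee becomes void as $N\to\infty$. To our knowledge, it has not been settled whether this growth is real, or whether a weaker guarantee holds for all horizons at once.

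\subsection*{Contribution}
We study the scheme of~\cite{degner} with slack penalties of any power $p\in[1,2]$, where $p=2$ is the original design. With
\begin{equation}\label{eq:omega}
\omega_N(\delta):=\min\{N\delta,\ \delta^{1-1/p}\},\qquad
\varepsilon:=\bar w+\frac{\delta_0}{\sqrt{\max\{1,\mu T\}}},
\end{equation}
where $\delta_0$ bounds the initial parameter error, we show that:
\begin{itemize}
\item $J_T\le C+CT[\varepsilon+\omega_N(\mu\varepsilon)]$, with $C$ independent of $N$ and $\mu$ (Theorem~\ref{thm:upper});
\item for one uncertain plant, the worst case over parameters and disturbances attains this bound up to constants, simultaneously in $N\ge3$, $T\ge2$, $\mu\le1/14$ and $\bar w,\delta_0\le1$, and for every terminal cost (Theorem~\ref{thm:lower});
\item tuning the gain does not restore the rate $\sqrt T$ uniformly in $N$: for $p=2$ and no disturbances, the best gain gives this plant a worst-case cost of order $\min\{\sqrt{NT},T^{2/3}\}$ (Corollary~\ref{cor:rates}).
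\end{itemize}
For the original design with a positive definite input weight, the term $\omega_N$ can be dropped (Proposition~\ref{prop:strict}).

\subsection*{Outline and Notation}
Section~\ref{sec:setup} recalls the scheme. Section~\ref{sec:approach} develops a sensitivity estimate and a test plant, from which Section~\ref{sec:theory} derives the two bounds. Section~\ref{sec:example} compares several controllers on one instance.

We use Euclidean and spectral norms, $\|x\|_Q^2=x^\top Qx$, $t_+=\max\{t,0\}$, and $\delta^0=1$. The $i$-th entry of $x$ is $[x]_i$, and $\mathbf e_i$ is the $i$-th unit vector. The function $\omega_N$ is concave and nondecreasing with $\omega_N(0)=0$, and thus $\omega_N(t\delta)\le\max\{1,t\}\,\omega_N(\delta)$ for $t\ge0$.

\section{Problem setup}\label{sec:setup}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=A(\theta^*)x_k+B(\theta^*)u_k+w_k,
\end{equation}
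with $A,B$ affine in $\theta$. We write $A(\theta)x+B(\theta)u=A_0x+B_0u+D(x,u)\theta$. The constant parameter $\theta^*$ and the inputs belong to compact polytopes $\Theta$ and $\mathbb U\ni0$. As in~\cite{degner}, the disturbances are bounded and the closed-loop states stay in a known compact set $\mathbb Z$. The stage cost is
\begin{equation*}
\ell(x,u)=\varphi(x)+\|u\|_R^2+r^\top u,\qquad
\varphi(x)=\|x\|_Q^2+q^\top x+\sum_i\Lambda_i\,([Hx-h]_i)_+^p,
\end{equation*}
with $Q,R\succeq0$, $\Lambda_i>0$, $h\ge0$ and $p\in[1,2]$. The last term softens the constraint $Hx\le h$, and $p=1$ is the form used for exact penalties~\cite{kerrigan}. We measure performance by $J_T=\sum_{k=0}^{T-1}\ell(x_k,u_k)$, which is the cost relative to resting at the origin.

\begin{assumption}[Stable system]\label{as:stable}
There is $P\succ0$ with $A(\theta)^\top PA(\theta)+I\preceq P$ for all $\theta\in\Theta$.
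\end{assumption}
\begin{assumption}[Terminal cost]\label{as:term}
The function $\ell_{\rm f}$ is Lipschitz on bounded subsets of $\mathbb R^n\times\Theta$, and $\ell_{\rm f}(A(\theta)x,\theta)-\ell_{\rm f}(x,\theta)\le-\ell(x,0)$ for all $x\in\mathbb R^n$, $\theta\in\Theta$.
\end{assumption}
For $p=2$, Assumption~\ref{as:term} holds for the design of~\cite[Prop.~2]{degner}, which has the form
\begin{equation}\label{eq:term}
\ell_{\rm f}(x,\theta)=\|x\|_{P_{\rm f}}^2+q^\top(I-A(\theta))^{-1}x,\qquad P_{\rm f}\succ0 .
\end{equation}
For general $p$, the first term can be replaced by a large multiple of $\|x\|_P^2+\|x\|_P^p$, because $h\ge0$ and $A(\theta)$ contracts $\|\cdot\|_P$ uniformly.

At time $k$, the controller applies the first input of any minimizer of
\begin{equation}\label{eq:mpc}
\begin{split}
V_N(x,\theta)=\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ &\sum_{j=0}^{N-1}\ell(\hat x_j,u_j)+\ell_{\rm f}(\hat x_N,\theta)\\
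\text{subject to }\ &\hat x_0=x,\quad\hat x_{j+1}=A(\theta)\hat x_j+B(\theta)u_j,
\end{split}
\end{equation}
at $(x,\theta)=(x_k,\hat\theta_k)$. Starting from $\hat\theta_0\in\Theta$, the estimate follows
\begin{equation}\label{eq:lms}
\hat\theta_{k+1}=\Pi_\Theta\big(\hat\theta_k+\mu D_k^\top e_k\big),\qquad
e_k=x_{k+1}-A(\hat\theta_k)x_k-B(\hat\theta_k)u_k .
\end{equation}
Here, $\Pi_\Theta$ is the Euclidean projection, $D_k=D(x_k,u_k)$, and $0<\mu\le\bar D^{-2}$ for a bound $\bar D>0$ on $\|D\|$ over $\mathbb Z\times\mathbb U$.

\begin{assumption}[Size of the uncertainty]\label{as:size}
For the considered $T\ge1$, we have $\sum_{k=0}^{T-1}\|w_k\|^2\le T\bar w^2$ and $\|\hat\theta_0-\theta^*\|\le\delta_0$.
\end{assumption}

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $A(\cdot),B(\cdot),\Theta,\mathbb U,\mathbb Z,\bar D,\ell,\ell_{\rm f}$ and may change from line to line. In particular, they do not depend on $N,T,\mu,\bar w,\delta_0$ or $\theta^*$.

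\section{Proposed approach}\label{sec:approach}
We first bound the motion of the estimate (Sec.~\ref{sec:lms}), and then its effect on the value function (Sec.~\ref{sec:value}). Finally, we construct a plant on which this effect is paid for in closed loop (Sec.~\ref{sec:plant}).

\subsection{Parameter adaptation}\label{sec:lms}
The following is a variant of~\cite[Lemma~5]{lorenzen} and~\cite[Prop.~1]{degner}.
\begin{proposition}[LMS bounds]\label{prop:lms}
Under Assumption~\ref{as:size}, $\sum_{k=0}^{T-1}\|e_k\|\le CT\varepsilon$ and $\|\hat\theta_{k+1}-\hat\theta_k\|\le\mu\bar D\|e_k\|$.
\end{proposition}
\begin{proof}
The second bound holds since $\Pi_\Theta$ is non-expansive. With $\tilde x_k=D_k(\theta^*-\hat\theta_k)$, we have $e_k=\tilde x_k+w_k$, and $\mu\bar D^2\le1$ gives
\[
\|\hat\theta_{k+1}-\theta^*\|^2-\|\hat\theta_k-\theta^*\|^2\le-2\mu\tilde x_k^\top e_k+\mu\|e_k\|^2=\mu\|w_k\|^2-\mu\|\tilde x_k\|^2 .
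\]
If $\mu T\ge1$, summation yields $\sum_{k<T}\|\tilde x_k\|^2\le\delta_0^2/\mu+T\bar w^2\le T\varepsilon^2$. If $\mu T<1$, it yields $\|\hat\theta_k-\theta^*\|\le\varepsilon$, and hence $\|\tilde x_k\|\le\bar D\varepsilon$, for $k<T$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Relative value function}\label{sec:value}
Let $\mathbb B$ be a closed ball that contains $\mathbb Z$ and all one-step predictions from $\mathbb Z$. Assumption~\ref{as:stable} gives $\|A(\theta)^j\|\le C\rho^j$ for some $\rho\in(0,1)$, so all predictions from $\mathbb B$ are uniformly bounded. Using the same inputs in two problems shows, for $x,x'\in\mathbb B$ and $\theta,\theta'\in\Theta$, that
\begin{equation}\label{eq:lip}
|V_N(x,\theta)-V_N(x',\theta)|\le C\|x-x'\|,\qquad|V_N(x,\theta)-V_N(x,\theta')|\le CN\|\theta-\theta'\|.
\end{equation}
The factor $N$ cannot be removed in general. However, the closed-loop analysis only needs the value of one state relative to another, which is less sensitive.

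\begin{proposition}[Relative value function]\label{prop:value}
Let Assumptions~\ref{as:stable} and~\ref{as:term} hold. For all $N\ge1$, $x,x'\in\mathbb B$ and $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:mixed}
\big|V_N(x,\theta)+V_N(x',\theta')-V_N(x,\theta')-V_N(x',\theta)\big|\le C\,\omega_N(\|\theta-\theta'\|).
\end{equation}
\end{proposition}
\begin{proof}
Let $\delta=\|\theta-\theta'\|>0$. We exchange the tails of two optimal plans gradually over $M\in\{1,\dots,N\}$ steps, and show that this costs at most $C(M\delta+M^{1-p})$. The weights are borrowed from the IMS localization of Schr\"odinger operators~\cite{cycon}.

\textit{Candidate solutions:} Let $(y_j,u_j^y)$ be optimal for $(x,\theta')$, and let $(z_j,u_j^z)$ be optimal for $(x',\theta)$. Set $\alpha_j=\sin^2(\pi\min\{j,M\}/(2M))$ and
\begin{align*}
u_j&=(1-\alpha_j)u^y_j+\alpha_ju^z_j,&\bar x_j&=(1-\alpha_j)y_j+\alpha_jz_j,\\
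u_j'&=\alpha_ju^y_j+(1-\alpha_j)u^z_j,&\bar x_j'&=\alpha_jy_j+(1-\alpha_j)z_j .
\end{align*}
The inputs $u,u'$ are feasible. By convexity, their combined input cost is at most that of $u^y,u^z$. Let $\bar x_j+\xi_j$ be the prediction for $(x,\theta)$ under $u$, and let $\bar x_j'+\xi_j'$ be the prediction for $(x',\theta')$ under $u'$. Then $\xi_0=\xi_0'=0$ and, with $f_j=(\alpha_{j+1}-\alpha_j)(y_{j+1}-z_{j+1})$,
\begin{align*}
\xi_{j+1}&=A(\theta)\xi_j+f_j+(1-\alpha_j)D(y_j,u_j^y)(\theta-\theta'),\\
\xi'_{j+1}&=A(\theta')\xi'_j-f_j+(1-\alpha_j)D(z_j,u_j^z)(\theta'-\theta).
\end{align*}
Define $\zeta_0=0$ and $\zeta_{j+1}=A(\theta)\zeta_j+f_j$, which is uniformly bounded. Both $\xi_j-\zeta_j$ and $\xi_j'+\zeta_j$ obey stable recursions with inputs of size $O(\delta)$. Thus, the two errors are nearly opposite:
\begin{equation}\label{eq:opposite}
\xi_j=\zeta_j+O(\delta),\qquad\xi_j'=-\zeta_j+O(\delta).
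\end{equation}

\textit{Size of the errors:} Let $\nu_j=\min\{j,M-j\}$. For $0\le i<j\le M$,
\[
0\le\alpha_{i+1}-\alpha_i=\sin\frac{\pi(i+1/2)}{M}\,\sin\frac{\pi}{2M}\le\frac{\pi^2(\nu_j+j-i)}{2M^2}.
\]
It follows that
\begin{equation}\label{eq:zeta}
\|\zeta_j\|\le\frac C{M^2}\sum_{i<j}\rho^{j-1-i}(\nu_j+j-i)\le\frac{C(\nu_j+1)}{M^2},\qquad j\le M.
\end{equation}

\textit{Difference in cost:} At $j=0$, the states are unchanged. For $0<j<M$, we have $\min\{\alpha_j,1-\alpha_j\}=\sin^2(\pi\nu_j/(2M))\ge\nu_j^2/M^2$. By~\eqref{eq:zeta}, Lemma~\ref{lem:blend} in the Appendix applies to $\zeta_j$ with $t\le C/M$. Since $\varphi$ is Lipschitz on bounded sets, \eqref{eq:opposite} gives
\[
\varphi(\bar x_j+\xi_j)+\varphi(\bar x_j'+\xi_j')\le\varphi(y_j)+\varphi(z_j)+C(\delta+M^{-p}).
\]
For $j\ge M$, we have $\bar x_j=z_j$ and $\bar x_j'=y_j$, and the recursions for $\xi,\xi'$ are unforced. Hence, $\|\xi_j\|+\|\xi_j'\|\le C\rho^{j-M}(\delta+M^{-2})$. Each candidate now follows the optimal plan that belongs to its own parameter. The remaining stage costs and the terminal costs therefore change by at most $C(\delta+M^{-2})$ in total. Adding up,
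\[
V_N(x,\theta)+V_N(x',\theta')\le V_N(x,\theta')+V_N(x',\theta)+C(M\delta+M^{1-p}).
\]
Interchanging $x$ and $x'$ bounds the other sign.

\textit{Choice of $M$:} If $N<\delta^{-1/p}$, then $\omega_N(\delta)=N\delta$ and~\eqref{eq:mixed} follows from~\eqref{eq:lip}. Otherwise, $\omega_N(\delta)=\delta^{1-1/p}$, and we take $M=\lceil\delta^{-1/p}\rceil\le N$. As $\Theta$ is bounded, $M\delta+M^{1-p}\le2\delta^{1-1/p}+\delta\le C\omega_N(\delta)$.
\end{proof}

\subsection{Test plant}\label{sec:plant}
The input and the parameter are
\begin{align*}
u&=(a,b,s,v)\in\mathbb U=[-1,1]\times[0,3]\times[-1,1]\times[0,1],\\
\theta&=(g,c,c',\eta)\in\Theta=[-1,1]\times[0,1]\times[0,1]\times[-1,1].
\end{align*}
The dynamics and the cost are
\begin{equation}\label{eq:test}
A(\theta)x+B(\theta)u=\begin{bmatrix}a\\a-[x]_1-b\\g(a+s)\\cb-2c'v\\cv\\gs+\eta v\end{bmatrix},\qquad
\ell(x,u)=[x]_3+[x]_4+[x]_5^2+([x]_2)_+^p .
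\end{equation}
One may read $a$ as a production level with running price $g$. Lowering the level is free. Raising it violates a soft ramp constraint, unless a start-up effort $b$ is bought at the price $c$. The sixth state is a sensor that carries no cost, and $s,v$ excite the estimator.

The matrix $A$ is constant with $A^2=0$, so Assumption~\ref{as:stable} holds with $P=I+A^\top A$. The regressor $D$ splits into two blocks, for $(g,\eta)$ and $(c,c')$, with squared Frobenius norms at most $6$ and $14$. We therefore take $\bar D^2=14$. We always start this plant at $x_0=0$ and restrict the disturbances to $\|w_k\|\le1$, so that $\mathbb Z=[-7,7]^6$ is valid.

\begin{proposition}[MPC law of the test plant]\label{prop:law}
Let $N\ge3$, $|[x]_1|\le1$ and $\theta=(g,c,c^2\sigma,\eta)\in\Theta$ with $\sigma\in[0,1]$. Suppose that $|g|\ge\underline\gamma$ and $0<c\le\omega_N(\underline\gamma)/8$ for some $\underline\gamma\in(0,1/64]$. Then, for any terminal cost, the first input of every minimizer of~\eqref{eq:mpc} satisfies $v_0=\sigma$ and
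\begin{align*}
s_0&=-1,\quad a_0=-1&&\text{if }g>0,\\
s_0&=1,\quad a_0\ge\tfrac78,\quad b_0\ge\tfrac34-[x]_1&&\text{if }g<0 .
\end{align*}
\end{proposition}
\begin{proof}
The terminal state depends only on $a_{N-2}$ and $u_{N-1}$, which we fix at their optimal values. The other variables minimize the convex function
\[
\sum_{j=0}^{N-2}\Big[g(a_j+s_j)+cb_j+c^2(v_j^2-2\sigma v_j)+(z_j)_+^p\Big],\qquad z_j=a_j-a_{j-1}-b_j,
\]
over a box, where $a_{-1}=[x]_1$. This determines $s_0$ and $v_0$.

\textit{Optimality conditions:} There are subgradients $\lambda_j\ge0$ of $(\cdot)_+^p$ at $z_j$ such that the slopes $c-\lambda_j$ (for $b_j$, $j\le N-2$) and $g+\lambda_j-\lambda_{j+1}$ (for $a_j$, $j\le N-3$) have the following property. A slope is nonnegative if its variable is below the upper bound, and nonpositive if its variable is above the lower bound.

If $b_j=3$, then $z_j<0$ and $\lambda_j=0$. Thus, $\lambda_j\le c$ always holds, and $\lambda_j<c$ implies $b_j=0$. Let $\tau=\underline\gamma^{1/p}\le1/8$. Since $z_j>\tau$ would give $\lambda_j\ge\tau^{p-1}\ge8c$, we have $z_j\le\tau$. Finally, $(N-2)|g|\ge N\underline\gamma/3>c$.

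\textit{Positive price:} If $a_j>-1$ and $j\le N-3$, then $\lambda_{j+1}\ge\lambda_j+g>0$. This forces $z_{j+1}\ge0$, and hence $a_{j+1}\ge a_j>-1$. By induction, $a_0>-1$ would give $\lambda_{N-2}\ge(N-2)g>c$, which is impossible.

\textit{Negative price:} Let $K\le N-2$ be the largest nonnegative integer such that $a_j<1$ for all $0\le j<K$. For these $j$, we have $\lambda_{j+1}\le\lambda_j-|g|$. Therefore, $K\le c/|g|<N-2$, and so $a_K=1$. For $1\le j\le K$, we have $\lambda_j<c$, so $b_j=0$ and $a_j-a_{j-1}\le\tau$. It follows that $1-a_0\le K\tau\le c\tau/\underline\gamma\le1/8$. Lastly, $z_0\le1/8$ gives the bound on $b_0$.
\end{proof}

\section{Theoretical analysis}\label{sec:theory}
We prove the upper bound (Sec.~\ref{sec:upper}) and the matching lower bound (Sec.~\ref{sec:lower}), and then discuss their scope (Sec.~\ref{sec:discuss}).

\subsection{Upper bound for all horizons}\label{sec:upper}
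\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:stable}--\ref{as:size} hold. For all $N\ge1$ and $\mu\in(0,\bar D^{-2}]$, the closed loop~\eqref{eq:plant}, \eqref{eq:mpc}, \eqref{eq:lms} satisfies
\begin{equation}\label{eq:upper}
J_T\le C+CT\big[\varepsilon+\omega_N(\mu\varepsilon)\big].
\end{equation}
\end{theorem}
\begin{proof}
Shifting the optimal inputs, appending zero, and using Assumption~\ref{as:term} gives $V_N(x_{k+1}-e_k,\hat\theta_k)\le V_N(x_k,\hat\theta_k)-\ell(x_k,u_k)$. Define $G(x,\theta)=V_N(x,\theta)-V_N(x_0,\theta)$, which satisfies $|G|\le C$ on $\mathbb B\times\Theta$ by~\eqref{eq:lip}. Then
\begin{align*}
\ell(x_k,u_k)&\stackrel{\eqref{eq:lip}}{\le}G(x_k,\hat\theta_k)-G(x_{k+1},\hat\theta_k)+C\|e_k\|\\
&\stackrel{\eqref{eq:mixed}}{\le}G(x_k,\hat\theta_k)-G(x_{k+1},\hat\theta_{k+1})+C\|e_k\|+C\omega_N(\|\hat\theta_{k+1}-\hat\theta_k\|).
\end{align*}
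We sum over $k<T$. The terms with $G$ telescope. By Proposition~\ref{prop:lms} and Jensen's inequality, the others add up to at most $CT\varepsilon+CT\omega_N(C\mu\varepsilon)$, which yields~\eqref{eq:upper}.
\end{proof}

Curvature in every input direction removes the dependence on the horizon.
\begin{proposition}[Positive definite input weight]\label{prop:strict}
In the setting of Theorem~\ref{thm:upper}, let $p=2$, $R\succ0$, and let $\ell_{\rm f}$ have the form~\eqref{eq:term}. Then $J_T\le C+CT\varepsilon$.
\end{proposition}
The proof, given in the Appendix, uses exponential weights in the spirit of~\cite{gruene}.

\subsection{Matching lower bound}\label{sec:lower}
A small offset in the sensor makes the estimated price change its sign at every step, so the controller pays for a start-up at every second step. The offset may come from a disturbance or from an error in the weakly excited parameter $\eta$.

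Suppose that $\theta^*=(g^*,c,c^2\sigma,0)$, $\hat\theta_0=(\hat g_0,c,c^2\sigma,\hat\eta_0)$ and $w_k=w\mathbf e_6$. The fourth and fifth states are then predicted exactly, so the two middle entries of $\hat\theta_k$ never change. Define the offset $o_k=w-\sigma\hat\eta_k$ and $\kappa_k=(a_k+s_k)^2+1$. Whenever Proposition~\ref{prop:law} applies at time $k$, we have $\kappa_k\in[9/2,5]$ and
\begin{align}
\hat g_{k+1}&=\Pi_{[-1,1]}\big((1-\mu\kappa_k)\hat g_k+\mu\kappa_kg^*+\mu s_ko_k\big),\label{eq:g}\\
\hat\eta_{k+1}&=\Pi_{[-1,1]}\big(\hat\eta_k+\mu\sigma[(g^*-\hat g_k)s_k+o_k]\big),\label{eq:eta}\\
\ell(x_{k+1},u_{k+1})&\ge g^*(a_k+s_k)+cb_k-c^2\sigma^2.\label{eq:cost}
\end{align}

\begin{proposition}[Repeated start-ups]\label{prop:osc}
Consider the test plant with $N\ge3$, $T\ge2$ and $\mu\in(0,1/14]$. Let $\sigma\in[0,1/10]$ satisfy $\mu\sigma^2T\le1/100$. Let $w\in[0,1]$ and $\hat\eta_0\in[-1,0]$ be such that $o_0\in(0,1/10]$. In the above configuration, choose
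\[
\gamma=\frac{\mu o_0}{2-5\mu},\qquad c=\frac{\omega_N(\gamma/5)}8,\qquad g^*=\hat g_0=-\frac\gamma2 .
\]
Then $J_T\ge(T-1)c/4-\gamma$ for any terminal cost and any choice of minimizers.
\end{proposition}
\begin{proof}
\textit{Oscillation of the estimate:} Note that $\gamma\le o_0/23$. Put $\gamma_k=(-1)^{k+1}\hat g_k$ and $\bar\gamma_k=\mu o_k/(2-5\mu)$. We show by induction that, for $k\le T$,
\begin{equation}\label{eq:ind}
|o_k-o_0|\le2k\mu\sigma^2o_0,\qquad|\gamma_k-\bar\gamma_k|\le\tfrac34\gamma .
\end{equation}
This is true for $k=0$. If it is true for some $k<T$, then $|o_k-o_0|\le o_0/50$. Hence, $|\bar\gamma_k-\gamma|\le\gamma/50$ and $\gamma_k\in[\gamma/5,2\gamma]$. Proposition~\ref{prop:law} applies with $\underline\gamma=\gamma/5$ and gives $s_k=(-1)^k$.

The square bracket in~\eqref{eq:eta} has modulus at most $2.5\gamma+1.02o_0\le2o_0$. Thus, $|o_{k+1}-o_k|\le2\mu\sigma^2o_0$. This proves the first inequality at time $k+1$ and shows $|\bar\gamma_{k+1}-\bar\gamma_k|\le0.02\mu\gamma$. Before projection, \eqref{eq:g} reads
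\[
\gamma_{k+1}-\bar\gamma_{k+1}=-(1-\mu\kappa_k)(\gamma_k-\bar\gamma_k)+\mu\kappa_ks_kg^*-\mu(5-\kappa_k)\bar\gamma_k+\bar\gamma_k-\bar\gamma_{k+1}.
\]
Since $\kappa_k\in[9/2,5]$, the right side has modulus at most
\[
\tfrac34(1-\mu\kappa_k)\gamma+\tfrac12\mu\kappa_k\gamma+0.51\mu\gamma+0.02\mu\gamma\le\tfrac34\gamma .
\]
In particular, $|\gamma_{k+1}|\le2\gamma<1$. The projection in~\eqref{eq:g} is therefore inactive, and~\eqref{eq:ind} follows.

\textit{Accumulated cost:} For odd $k<T$, we have $a_k=s_k=-1$, so $g^*(a_k+s_k)=\gamma$. For even $k<T$, we have $g^*(a_k+s_k)\ge-\gamma$, and $[x_k]_1\le0$ gives $b_k\ge3/4$. At least half of the indices $0,\dots,T-2$ are even. With $\ell(x_0,u_0)=0$ and $c\le1/8$, summing~\eqref{eq:cost} yields
\[
J_T\ge(T-1)\big(\tfrac38c-c^2\sigma^2\big)-\gamma\ge(T-1)c/4-\gamma.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Consider the test plant with $p\in[1,2]$, $N\ge3$, $T\ge2$, $\mu\in(0,1/14]$ and $\bar w,\delta_0\in[0,1]$. There are $\theta^*,\hat\theta_0\in\Theta$ with $\|\hat\theta_0-\theta^*\|\le\delta_0$, and a constant disturbance of norm at most $\bar w$, such that
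\begin{equation}\label{eq:lower}
J_T\ge\frac{T}{30000}\big[\varepsilon+\omega_N(\mu\varepsilon)\big]
\end{equation}
for any terminal cost and any choice of minimizers.
\end{theorem}
\begin{proof}
Let $\sigma=1/(10\sqrt{\max\{1,\mu T\}})$, so that $\varepsilon=\bar w+10\sigma\delta_0$ and $\mu\sigma^2T\le1/100$. We give three instances. The first two account for the term $T\varepsilon$, and the third for the horizon.

\textit{Disturbance:} Take $\theta^*=\hat\theta_0=0$ and $w_k=\bar w\mathbf e_3$. Every stage cost after the first is at least $\bar w$. Hence, $J_T\ge L_1:=T\bar w/2$. This settles the case $\varepsilon=0$, and we assume $\varepsilon>0$ from now on.

\textit{Initial error:} We claim that $J_T\ge L_2:=T\sigma\delta_0/50$ is attainable. For $\delta_0=0$, the first instance suffices. Otherwise, take $\gamma=\sigma\delta_0/25$, $c=\gamma/8$, $g^*=\gamma$, $\hat g_0=-\gamma$, $\hat\eta_0=\delta_0/2$ and $w=0$. The initial error is at most $\delta_0$. For $k\le T$, we have
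\[
\hat g_k\le-\gamma,\qquad\hat\eta_k\ge(1-\mu\sigma^2)^k\delta_0/2 .
\]
Indeed, suppose that this holds at time $k<T$. Then $o_k\le-0.495\sigma\delta_0\le-10\gamma$, and Proposition~\ref{prop:law} with $\underline\gamma=\gamma$ gives $s_k=1$ and $a_k\ge7/8$. The argument of the projection is at most $-\gamma+\mu(10\gamma+o_k)\le-\gamma$ in~\eqref{eq:g}, and at least $(1-\mu\sigma^2)\hat\eta_k$ in~\eqref{eq:eta}. The projection preserves both bounds. Now~\eqref{eq:cost} gives $J_T\ge(T-1)(15\gamma/8-c^2)\ge T\gamma/2=L_2$.

\textit{Horizon:} Apply Proposition~\ref{prop:osc} with $w=\bar w/20$ and $\hat\eta_0=-\delta_0/2$. Then $o_0=\varepsilon/20\le1/10$ and $\mu\varepsilon/40\le\gamma\le\varepsilon/460$. Thus, $c\ge\omega_N(\mu\varepsilon)/1600$ and
\[
J_T\ge L_3:=T\omega_N(\mu\varepsilon)/12800-\varepsilon/460 .
\]

\textit{Combination:} Select the instance that belongs to $L=\max\{L_1,L_2,L_3\}$. We have $T\varepsilon=2L_1+500L_2\le502L$, and hence $\varepsilon/460\le L$. Therefore, $T\omega_N(\mu\varepsilon)\le25600L$, which proves~\eqref{eq:lower}.
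\end{proof}

In the next statement, an order is an upper and a lower bound up to factors independent of $N$, $T$ and $\bar w$. The worst case is taken over $\theta^*,\hat\theta_0\in\Theta$ with $\|\hat\theta_0-\theta^*\|\le1$, the disturbances, and the minimizers.

\begin{corollary}[Worst-case rates]\label{cor:rates}
Consider the test plant with a fixed terminal cost satisfying Assumption~\ref{as:term}, $N\ge3$ and $T\ge2$.
\begin{enumerate}
\item[(i)] For fixed $\mu\in(0,1/14]$ and $\|w_k\|\le\bar w\le1$, the worst case of $\limsup_{T\to\infty}J_T/T$ has order $\min\{N\bar w,\bar w^{1-1/p}\}$.
\item[(ii)] For fixed $\mu\in(0,1/14]$ and $w_k=0$, the worst case of $J_T$ has order $\min\{N\sqrt T,T^{(p+1)/(2p)}\}$.
\item[(iii)] For $w_k=0$, the infimum over $\mu\in(0,1/14]$ of the worst case of $J_T$ has order $F:=\min\{\sqrt{NT},T^{p/(2p-1)}\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
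For fixed $\mu$ and $\varepsilon\le2$, the quantity $\varepsilon+\omega_N(\mu\varepsilon)$ has order $\omega_N(\varepsilon)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus give (ii) and the upper bound in (i). For the lower bound in (i), use $\theta^*=\hat\theta_0=0$ if $\bar w=0$. Otherwise, use Proposition~\ref{prop:osc} with $\sigma=\hat\eta_0=0$ and $w=\bar w/10$; this instance does not depend on $T$.

For (iii), set $\delta_0=1$. If $\mu T<1$, then $T\varepsilon=T\ge F$. Otherwise, with $y=\sqrt{\mu/T}$, we have $T[\varepsilon+\omega_N(\mu\varepsilon)]=1/y+T\omega_N(y)$. The first term decreases in $y$, the second is nondecreasing, and both equal $F$ at $y=1/F$. Their sum is therefore at least $F$. Conversely, $F\ge\sqrt T$, so $\mu=T/(14F^2)$ is admissible. With $\varepsilon\le1/\sqrt{\mu T}$, Theorem~\ref{thm:upper} gives $J_T\le CF$.
\end{proof}

\subsection{Discussion}\label{sec:discuss}
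For $p=2$ and a fixed gain, Corollary~\ref{cor:rates} shows how far~\eqref{eq:known} can be improved. The linear growth of $C_A$ is necessary, as seen by taking $\bar w\le N^{-2}$. At a given disturbance level, however, the loss stops growing at $N\approx\bar w^{-1/2}$, which~\eqref{eq:known} does not capture. By Theorem~\ref{thm:upper}, a gain $\mu\le1/N$ restores a linear dependence on $\bar w$ with a constant independent of $N$. Corollary~\ref{cor:rates}(iii) shows that no gain restores $\sqrt T$ in the same way.

Two limitations should be noted. First, the lower bound concerns the scheme~\eqref{eq:mpc}--\eqref{eq:lms} and not all controllers, since the input $u=0$ has zero cost in Proposition~\ref{prop:osc}. Second, the model structure, the cost and $\Theta$ are fixed, but the worst parameter $\theta^*$ depends on $N,T,\mu,\bar w,\delta_0$. This is the relevant notion for bounds such as~\eqref{eq:known}, whose constants are uniform over $\Theta$. We do not claim that a single $\theta^*$ exhibits the rate $\sqrt{\bar w}$ as $\bar w\to0$.

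\begin{remark}[Hard constraints]\label{rem:hard}
Suppose that the penalty in~\eqref{eq:test} is replaced by the constraints $[\hat x_j]_2\le0$, $1\le j\le N$, which are always feasible. The proof of Proposition~\ref{prop:law} then applies with $p=1$, with $\lambda_j$ the multiplier of the affine constraint $z_j\le0$. Consequently, Proposition~\ref{prop:osc} also holds with $p=1$. This limits the guarantees that can be expected, uniformly in $N$, from extensions with hard state constraints.
\end{remark}

\section{Worked example}\label{sec:example}
We compare three controllers on the same instance. All values below follow from the preceding proofs, and no simulation is involved.

\subsubsection*{Model and setup}
Take the test plant with $p=2$, the terminal cost of~\cite{degner}, and $\mu=1/14$. The only disturbance is a constant sensor offset $w_k=w\mathbf e_6$ with $0<w\le1/10$. The initial model is exact:
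\[
\hat\theta_0=\theta^*=(-w/46,\ c,\ 0,\ 0),\qquad c=\tfrac18\sqrt{w/115}.
\]

\subsubsection*{Results and comparison}
Without adaptation, only the sixth state is predicted incorrectly, and $V_N$ does not depend on it. The nominal decrease of $V_N$ then gives $\limsup_{T\to\infty}J_T/T\le0$ for every horizon. With adaptation and $N=3$, Theorem~\ref{thm:upper} gives $\limsup_{T\to\infty}J_T/T\le Cw$. With adaptation and any $N\ge\sqrt{115/w}$, Proposition~\ref{prop:osc} with $\sigma=0$ and $\gamma=w/23$ gives
\[
\liminf_{T\to\infty}J_T/T\ge c/4\ge\sqrt w/344 .
\]
For small $w$, every sufficiently long horizon is thus worse than $N=3$.

With a linear penalty or a hard constraint (Remark~\ref{rem:hard}), take $c=1/8$ instead. Every horizon $N\ge115/w$ then has an asymptotic average cost of at least $1/32$, however small the offset is.

\section{Conclusion}
For stable linear systems with convex linear-quadratic costs and soft constraints, we determined the worst-case cost of LMS-based economic MPC, up to constants, as a function of the horizon, the gain and the uncertainty. With quadratic penalties, a guarantee holds for all horizons at once, but with the rates $\sqrt{\bar w}$ and $T^{3/4}$ in place of $\bar w$ and $\sqrt T$. With linear penalties, no guarantee that is uniform in the horizon vanishes with the disturbance. The rates for a fixed true parameter remain open.

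\section*{Appendix}
\begin{lemma}[Blending with opposite errors]\label{lem:blend}
For $y,z,\zeta\in\mathbb R^n$, $\alpha\in(0,1)$ and $t=\|\zeta\|/\sqrt{\min\{\alpha,1-\alpha\}}$,
\[
\varphi\big((1-\alpha)y+\alpha z+\zeta\big)+\varphi\big(\alpha y+(1-\alpha)z-\zeta\big)\le\varphi(y)+\varphi(z)+C(t^2+t^p).
\]
\end{lemma}
\begin{proof}
The right derivative of $(\cdot)_+^p$ increases by at most $p\,l^{p-1}$ on an interval of length $l>0$. Integration gives $(a+b)_+^p+(a-b)_+^p-2a_+^p\le2|b|^p$ for $a,b\in\mathbb R$. Thus, for all $x,\xi$,
\begin{equation}\label{eq:second}
\varphi(x+\xi)+\varphi(x-\xi)\le2\varphi(x)+C(\|\xi\|^2+\|\xi\|^p).
\end{equation}
After interchanging $y$ and $z$ if necessary, we may assume $\alpha\le1/2$. With $x=(y+z)/2$ and $\xi=\zeta/(2\alpha)$, the two arguments in the claim are $(1-2\alpha)y+2\alpha(x+\xi)$ and $(1-2\alpha)z+2\alpha(x-\xi)$. By convexity and~\eqref{eq:second}, the left side is at most $\varphi(y)+\varphi(z)+2\alpha C(\|\xi\|^2+\|\xi\|^p)$. Finally, $\alpha\|\xi\|^2\le t^2$ and $\alpha\|\xi\|^p\le\alpha^{1-p/2}t^p\le t^p$.
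\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
By the proof of Theorem~\ref{thm:upper}, it suffices to show~\eqref{eq:mixed} with right side $C\delta$, where $\delta=\|\theta-\theta'\|$. Fix $x\in\mathbb B$. Since $R\succ0$, the optimal plan $(\hat x_j,u_j)$ is unique, and $\nabla\varphi$ is Lipschitz because $p=2$. The costates
\[
\lambda_N=\nabla_x\ell_{\rm f}(\hat x_N,\theta),\qquad\lambda_j=\nabla\varphi(\hat x_j)+A(\theta)^\top\lambda_{j+1}
\]
are uniformly bounded, and $\nabla_xV_N(x,\theta)=\lambda_0$ by Danskin's theorem.

Let $\Delta$ denote a quantity for $\theta$ minus the same quantity for $\theta'$, and write $A=A(\theta)$, $B=B(\theta)$. Then $\Delta\hat x_0=0$, $\Delta\lambda_N=2P_{\rm f}\Delta\hat x_N+O(\delta)$, and
\begin{equation}\label{eq:diffs}
\Delta\hat x_{j+1}=A\Delta\hat x_j+B\Delta u_j+O(\delta),\qquad
\Delta\lambda_j=\Delta\nabla\varphi(\hat x_j)+A^\top\Delta\lambda_{j+1}+O(\delta).
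\end{equation}
Adding the two variational inequalities for the $j$-th input gives $2\|\Delta u_j\|_R^2+\Delta\lambda_{j+1}^\top B\Delta u_j\le C\delta\|\Delta u_j\|$. Let $S_j=\Delta\lambda_j^\top\Delta\hat x_j$, so that $S_0=0$ and $S_N\ge-C\delta\|\Delta\hat x_N\|$. Monotonicity of $\nabla\varphi$ and~\eqref{eq:diffs} yield
\begin{equation}\label{eq:energy}
2\|\Delta u_j\|_R^2\le S_j-S_{j+1}+C\delta\big(\|\Delta\hat x_j\|+\|\Delta u_j\|+\|\Delta\lambda_{j+1}\|\big).
\end{equation}

For $\beta\in[(1+\rho)/2,1)$, define $|z|^2=\sum_j\beta^{2j}\|z_j\|^2$ and $\delta_\beta=\delta/\sqrt{1-\beta^2}$. Young's convolution inequality applied to~\eqref{eq:diffs} gives $|\Delta\hat x|+|\Delta\lambda|\le C(|\Delta u|+\delta_\beta)$. Multiplying~\eqref{eq:energy} by $\beta^{2j}$ and summing by parts, we obtain
\[
|\Delta u|^2\le C(\beta^{-2}-1)(|\Delta u|+\delta_\beta)^2+C\delta_\beta(|\Delta u|+\delta_\beta),
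\]
with $C$ independent of $\beta$. Fixing $\beta$ so close to $1$ that $C(\beta^{-2}-1)\le1/4$ gives $|\Delta u|\le C\delta$, and hence $\|\Delta\lambda_0\|\le C\delta$. Integrating this gradient bound along the segment from $x'$ to $x$ in $\mathbb B$ proves the claim.
\end{proof}

\end{document}
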